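# On How Little Socially Rational Agents Must Reveal to an Outsider

Claude

*Autonomous unpublished manuscript*

## Abstract

An artificial agent that joins an established population must infer what its partners want from how they act. We study how much a rational partner can be forced to reveal in a finitely repeated $N\times N$ game with private payoffs. Our main result is a strategy that achieves average swap regret $\epsilon$ against every opponent without ever seeing its own payoffs. However long the game lasts, it only asks $O(N^3\log(N/\epsilon))$ questions of the form "which action is my best response to this mixed strategy?". The dependence on $\epsilon$ is optimal. It follows that an outsider's entire interaction with a suitable socially intelligent population can be simulated from this many questions, unless the outsider has observed exponentially many episodes. This yields a dichotomy for every finite type space and every prior. Learning to cooperate requires exponentially many episodes when $\log(1/\epsilon)$ is small, and none when it is large. Up to polynomial factors, the transition occurs at a best-response query complexity of the type space. In the worst case, the transition requires a horizon that is doubly exponential in $N$.

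## 1 Introduction

This work concerns an AI that must cooperate with a member of an existing population whose preferences it does not know. Loftin, Bandyopadhyay and Çelikok [1] call a population *socially intelligent* if its members have low regret against every opponent and, when paired together, do nearly as well as in some Pareto-optimal Nash equilibrium. They ask how many observed episodes an outsider needs in order to cooperate with such a population.

Their analysis uses the partner's rationality in two opposing ways. Their upper bound relies on a no-regret partner having to respond to the AI. Their lower bound relies on such a partner being able to keep its type to itself after a failed handshake. Which effect prevails in a given game depends on a more basic question: *what must a no-regret agent reveal about its preferences to an opponent who is trying to discover them?*

Brown, Schneider and Vodrahalli [3] showed that $Q$ best responses can be extracted from any no-regret learner, using a number of stages exponential in $Q$. A better method might be expected, since the partner acts at every stage and must account for every fluctuation in its opponent's play. We show that, up to polynomial factors in the exponent, no family of games admits one.

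The reason is that no-regret play requires very little knowledge of one's own payoffs. We construct a strategy with swap regret $O(N^2\sqrt{T\log(NT)})$ whose only access to its payoffs is through $O(N^3\log(NT))$ best-response queries (Theorem 3.1). Each query returns just the name of an action, and no margin or genericity assumption is needed. To our knowledge, earlier methods in this model need either polynomially many queries in $T$ or a constant number of actions for one of the players, even for external regret. The strategy cannot work by learning its best-response map, since that can take $2^{\Omega(N)}$ queries.

We use this strategy to address the question of [1] one instance at a time. To each type space and prior we attach a number $\Lambda$, the query complexity of finding an action that serves the partner well. Let $\epsilon$ be the population's regret tolerance and $\tilde T$ the time its members need to cooperate.

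- If $\log(N/\epsilon)\ll\Lambda/N^3$, every learning algorithm needs $N^{\Omega(\epsilon\tilde T)}$ episodes.
- If $\log(1/\epsilon)\gg(\Lambda+\log N)^2$, no episodes are needed.

We also give a type space with $\Lambda=2^{\Theta(N)}$. There, an outsider needs a doubly exponential horizon to achieve what members achieve in a polynomial one. The same example gives a doubly exponential lower bound for learning a Stackelberg strategy against a no-swap-regret learner. The lower bound in [3] is singly exponential and concerns mean-based learners.

Section 2 sets out the model. Section 3 presents the strategy. Section 4 proves the simulation theorem and the resulting lower bound. Section 5 gives the upper bound, the dichotomy and the doubly exponential example. Proofs not given in the main text are in the appendices.

## 2 Preliminaries

**Repeated games with private types.** We use the model of [1]. Two agents, each with $N\ge2$ actions, move simultaneously for $T$ stages and observe each other's actions. Each knows its role and its own type, which lies in a finite set $\Theta$. Type $\theta$ has a payoff matrix $G(\theta)\in[0,1]^{N\times N}$ whose rows are its own actions.

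Agent 1 (the AI) plays $a_t$ and agent 2 (the partner) plays $b_t$. The joint type is $\boldsymbol\theta=(\theta_1,\theta_2)$. We write $B=G(\theta_2)^\top$, so the partner receives $B(a_t,b_t)$. For a matrix $X$ and a mixed strategy $x\in\Delta(N)$, let $X(x,b)=\sum_a x_aX(a,b)$. The symbols $C,C_0,C_1,C_2$ denote sufficiently large absolute constants.

### 2.1 Socially intelligent agents

For a map $\phi:[N]\to[N]$, let
$$R_t(\phi)=\sum_{s\le t}\big[B(a_s,\phi(b_s))-B(a_s,b_s)\big].$$
The partner's *external regret* is the maximum of $R_t(\phi)$ over constant maps. Its *swap regret* is the maximum over all maps. Agent 1's regrets are defined symmetrically.

A Nash equilibrium is *Pareto-optimal* (a PONE) if no other Nash equilibrium is strictly better for both agents.

**Definition 2.1 (Social intelligence, after [1]).** A strategy is $(\delta,\epsilon,T)$-*consistent* if, for every type and every opponent, its external regret at stage $T$ is at most $\epsilon T$ with probability at least $1-\delta$.

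Two strategies are $(\delta,\epsilon,t)$-*compatible* if, for every joint type, the following holds with probability at least $1-\delta$. There is a PONE in which each agent's payoff exceeds its average payoff over the first $t$ stages by at most $\epsilon$.

A *socially intelligent (SI) population* is a distribution over $(\delta,\epsilon,T)$-consistent strategies, any two of which are $(\delta,\epsilon,t)$-compatible for each $t\in[\tilde T,T]$.

Such populations satisfy both the definition of social intelligence in [1] and the assumption behind the upper bound there. In Sections 4 and 5 we take $\epsilon,\delta\in(0,\tfrac12)$ and assume
$$T\ \ge\ \tilde T\ \ge\ C_0\left(\frac{N^4}{\epsilon^2}\ln\frac{N}{\epsilon\delta}+\frac{\ln|\Theta|}{\epsilon}\right).\tag{1}$$

### 2.2 Learning from observation

The AI knows $G$, the parameters above, and a prior $\mu$ on joint types. It observes the types and histories of $K$ independent episodes between members of the population, with types drawn from $\mu$. It then plays one episode with a fresh member, under a fresh $\boldsymbol\theta\sim\mu$.

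Let $\tau(\boldsymbol\theta)$ be the partner's lowest payoff in a PONE. The AI's *altruistic regret* [1], normalised by the horizon, is
$$R^{\rm alt}=\tau(\boldsymbol\theta)-\frac1T\sum_{t=1}^TB(a_t,b_t).$$

### 2.3 Best-response queries

An action $b$ is a $\gamma$-*best response* to $x$ if $B(x,b)\ge\max_{b'}B(x,b')-\gamma$. A $\gamma$-*oracle* is any rule that answers each query $x\in\Delta(N)$ with a $\gamma$-best response. The rule may depend on $\theta_2$, on earlier queries, and on private randomness. It reveals no payoff values.

**Definition 2.2 (Elicitation complexity).** For $\alpha\ge0$, let $\Lambda_\alpha$ be the least integer $q\ge0$ for which some randomised algorithm has the following property. Given $\theta_1$ and at most $q$ queries to any $2^{-q}$-oracle, it outputs an action $a$ with
$$\mathbb E\big[\tau(\boldsymbol\theta)-\max_bB(a,b)\big]\le\alpha,\tag{2}$$
where $\boldsymbol\theta\sim\mu$. If there is no such $q$, set $\Lambda_\alpha=\infty$.

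This quantity depends only on the one-shot game and the prior.

## 3 Consistency from Few Queries

**Theorem 3.1.** Let $\epsilon\in(0,1]$ and $\gamma=\epsilon/(30N^4)$. There is a strategy that is given only $N,T,\epsilon$, the opponent's past actions, and a $\gamma$-oracle for an arbitrary unknown $B\in[0,1]^{N\times N}$, and that has the following properties.

1. It always makes at most $CN^3\ln(N/\epsilon)$ queries.
2. Against every opponent and for every $\delta\in(0,1)$, with probability at least $1-\delta$ its swap regret is at most
$$\frac{\epsilon T}{2}+CN^2\sqrt{T\ln(N/\epsilon)}+\sqrt{2T\ln(1/\delta)}.$$

Taking $\epsilon=1/T$ gives the bounds quoted in the introduction.

The strategy plays according to a guess of its payoffs, and occasionally audits its recent play. A failed audit improves the guess, so few audits fail. The difficulty is that, with only logarithmically many audits, one failure may concern a constant fraction of the game. Confirmed play must pay for that loss, although the strategy does not know what any of its play has earned. We therefore keep the accounts in the space of joint action frequencies, where no payoffs are needed.

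**Playing for a guess.** Let $D=N^2$ and identify $N\times N$ matrices with $\mathbb R^D$. All norms are entrywise, and $U$ is the unit $\ell_1$ ball. If the partner uses the mixed action $p_t$ and the opponent plays $a_t$, we record the matrix $Y_t=e_{a_t}p_t^\top$. It satisfies $\|Y_t\|_2\le\|Y_t\|_1=1$.

For a guess $H\in\mathbb R^D$, define the closed convex cone
$$\mathcal C(H)=\Big\{W\ge0:\ \sum_aW(a,b)\big[H(a,b)-H(a,b')\big]\ge0\ \text{ for all }b,b'\Big\}.$$
It consists of the records that would have no swap regret if the payoffs were $H$. The next lemma is an instance of Blackwell's approachability theorem [17].

**Lemma 3.2.** For each $H$ there is a rule for choosing $p_1,p_2,\dots$ such that, for all opponent actions and all $n$, the sum $Y_1+\dots+Y_n$ is within Euclidean distance $\sqrt n$ of $\mathcal C(H)$.

**The reserve.** The strategy maintains an origin-symmetric convex body $E\subset\mathbb R^D$, which we call its *reserve*. Adding any element of $E$ to the record of completed play will leave the true regret small. For $Z\in\mathbb R^D$, let $[-Z,Z]$ be the segment from $-Z$ to $Z$, and put
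$$\kappa_E(Z)=\frac{\operatorname{vol}(E+[-Z,Z])}{\operatorname{vol}(E)}-1,\qquad E\ominus Z=(E+Z)\cap(E-Z).$$
The same quantity $\kappa_E(Z)$ controls the volume gained by depositing $Z$ and the volume lost by withdrawing it.

**Lemma 3.3.** The function $\kappa_E$ is a norm. If $E\supseteq rU$, then $\kappa_E(Z)\le D\|Z\|_1/r$. Moreover,
$$\operatorname{vol}(E\ominus Z)\ge(1-\kappa_E(Z))\operatorname{vol}(E).$$

**The strategy.** Set $\xi=\epsilon/10$, so that $\gamma=\xi/(3D^2)$. Start with the set of candidate payoff matrices $V=[0,1]^D$ and the reserve $E=(\xi T+4D)U$. Repeat the following *epoch* until the game ends.

1. Let $H$ be the centroid of $V$. Start the rule of Lemma 3.2 afresh, and let $Z$ be the sum of the $Y_t$ in this epoch. Play until $\kappa_E(Z)\ge1/4$.
2. Let $W$ be the Euclidean projection of $Z$ onto $\mathcal C(H)$. For each nonzero column $b$ of $W$, normalise that column to $x_b\in\Delta(N)$ and query it. If the answer is $o_b$, set $v_b=x_b(e_{o_b}-e_b)^\top$.
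3. If $\max_{X\in V}\langle v_b,X\rangle\le\xi$ for all these $b$, the epoch is *confirmed*. Set
$$E\leftarrow E+[-Z,Z].$$
4. Otherwise the epoch is *rejected*. Choose a $b$ that violates the inequality, and set
$$V\leftarrow V\cap\{X:\langle v_b,X\rangle\ge-\xi/D^2\},\qquad E\leftarrow(E\ominus Z)+4D\,U.$$

**Proof sketch of Theorem 3.1.** Each rejection removes a constant fraction of the volume of $V$, so there are $O(D\ln(N/\epsilon))$ rejections. A rejection at most halves the volume of the reserve, while a confirmation multiplies it by at least $5/4$. The reserve is bounded, so there are also only $O(D\ln(N/\epsilon))$ confirmations.

A confirmed record has little regret whether it is counted zero, one or two times, which justifies depositing $[-Z,Z]$. A rejected record is paid for from the reserve. The full proof is in Appendix A.

The logarithmic dependence on $\epsilon$ cannot be improved, even for external regret and exact answers.

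**Proposition 3.4.** Suppose a strategy is $(\tfrac14,\epsilon,T)$-consistent for every payoff matrix in $[0,1]^{N\times N}$, and accesses that matrix only through at most $Q$ queries to a $0$-oracle. If $\epsilon\le(20N^2)^{-2}$, then $Q=\Omega\big(N\ln(1/\epsilon)/\ln N\big)$.

## 4 Lower bound for socially intelligent populations

An agent that knows its type can run the strategy of Section 3 and answer the queries itself. Its behaviour then depends on its type only through those answers. We now build a population whose members treat outsiders in this way. Throughout, let
$$q=\lceil C_1N^3\ln(N/\epsilon)\rceil,\qquad k=\lfloor\epsilon\tilde T/12\rfloor.$$

**The population.** Fix a PONE for each joint type. Also fix an encoding of $\Theta$ by strings in $[N]^k$, which exists by (1). Unused strings are read as a default type. Given a function $F:[N]^k\to[N]^k$ and a $2^{-q}$-oracle $\mathcal O$, define the strategy $\pi_{F,\mathcal O}$ as follows.

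1. In the first $k$ stages, agent 2 plays a uniformly random string $u$. In the next $k$ stages, agent 1 plays $F(u)$. Whichever agent is idle plays action 1.
2. If agent 2 sees any other reply, it spends the rest of the game running the strategy of Theorem 3.1, with parameter $\epsilon/2$ and oracle $\mathcal O$.
3. Otherwise, and always in the role of agent 1, the agent announces its type over the next $k$ stages. It then plays its part of the PONE for the announced types, independently at each stage.
4. If its external regret during this equilibrium play ever exceeds $\epsilon T/4$, the agent switches permanently to multiplicative weights.

Steps 3 and 4 follow the coordination protocol and fallback strategy of [1, 2]. Step 1 replaces their fixed handshake by standard challenge–response authentication.

**Lemma 4.1.** For all $F$ and $\mathcal O$, the single strategy $\pi_{F,\mathcal O}$ forms an SI population.

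**Theorem 4.2 (Simulation).** Fix any type space, any prior, and any learning algorithm that uses $K$ episodes. There is a randomised simulator that receives $\theta_1$, makes at most $q$ queries, and outputs a history $h_T$, with the following property. For every $2^{-q}$-oracle $\mathcal O$, these two distributions of $(\boldsymbol\theta,h_T)$ are within total variation distance $(K+1)N^{-k}$:

- the one obtained by running the simulator with $\mathcal O$;
- the one obtained when the algorithm observes, and then plays with, the population $\pi_{F,\mathcal O}$ for a uniformly random $F$.

*Proof.* The simulator draws $F$ and generates the $K$ training episodes itself. This needs no oracle, because step 2 is never reached in self-play. It then runs the trained AI against a partner that follows step 1 and proceeds to step 2 whatever the reply. For $C_1$ large enough, Theorem 3.1 shows that $q$ queries of accuracy $2^{-q}$ suffice for this.

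Couple the two experiments by using the same randomness. They agree unless the AI replies with $F(u)$. The training data depend on $F$ only through its values at the $K$ training challenges. The fresh challenge $u$ is among these with probability at most $KN^{-k}$. If it is not, $F(u)$ is uniform given everything the AI has seen, so the reply is correct with probability $N^{-k}$. ∎

The simulator reproduces the whole history, so the theorem transfers query lower bounds for any objective the outsider may have. For altruistic regret it gives the following.

**Theorem 4.3.** Suppose $\Lambda_\alpha>q$. For every learning algorithm that uses $K$ episodes, there is an SI population on which
$$\mathbb E[R^{\rm alt}]>\alpha-(K+1)N^{-k}.$$

*Proof.* Consider the query algorithm that runs the simulator and outputs the AI's action at a uniformly random stage. Since $\Lambda_\alpha>q$, it violates (2) for some $2^{-q}$-oracle $\mathcal O$. As $B(a_t,b_t)\le\max_bB(a_t,b)$, the simulated history has expected altruistic regret greater than $\alpha$.

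The joint type has the same distribution in both experiments, and the partner's average payoff lies in $[0,1]$. By Theorem 4.2, the claimed inequality holds for $\pi_{F,\mathcal O}$ on average over $F$. It therefore holds for some $F$. ∎

## 5 Upper bound for socially intelligent populations

Conversely, a partner with a small enough tolerance can be made to answer queries. We use the geometrically growing blocks of Brown et al. [3]. Their argument assumes a regret bound at every stage, whereas Definition 2.1 provides one only at stage $T$. Appendix C shows that this is enough.

**Theorem 5.1.** Suppose $\Lambda=\Lambda_\alpha<\infty$. There is an AI strategy that uses no data and, against every $(\delta,\epsilon,T)$-consistent partner, achieves
$$\mathbb E[R^{\rm alt}]\le\alpha+3\delta+5\epsilon\,(3N2^{\Lambda})^{\Lambda}.$$

Theorems 4.3 and 5.1 together give the dichotomy.

**Corollary 5.2.** Fix any finite type space, any prior, $\alpha\ge0$ and $\beta\in(0,1)$.

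1. If $\ln(N/\epsilon)<\Lambda_\alpha/(C_2N^3)$, then achieving expected altruistic regret at most $\alpha-\beta$ on all SI populations requires more than $\beta N^{\lfloor\epsilon\tilde T/12\rfloor}-1$ episodes.
2. If $\ln(\beta/\epsilon)\ge C_2(\Lambda_\alpha+\ln N)^2$, then expected altruistic regret at most $\alpha+\beta+3\delta$ is achievable on all SI populations with no episodes.

**A doubly exponential transition.** Let $N=2m$. The AI's actions are the pairs $(j,s)\in[m]\times\{0,1\}$. The partner has the actions $1,\dots,m$, a special action $\star$, and $m-1$ further actions that always pay it zero. Its type is a uniformly random $c\in\{0,1\}^m$, with payoffs
$$B((j,s),b)=\frac{\mathbf 1[s=c_j]+\mathbf 1[b\ne j]}{2}\quad(b\in[m]),\qquad B((j,s),\star)=\Big(1-\frac3{8m}\Big)\mathbf 1[s=c_j].$$
The AI has one fixed type, which earns 1 if the partner plays $\star$ and 0 otherwise.

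An AI that knew $c$ could mix uniformly over the actions $(j,c_j)$. The partner's unique best response would be $\star$, and both agents would earn almost 1. In particular, the AI's Stackelberg value is 1.

**Theorem 5.3.** For all sufficiently large even $N$, this instance satisfies $2^{N/2-5}<\Lambda_{1/5}\le\Lambda_0\le2^{N/2}$. Moreover:

1. If $\epsilon\ge2^{-2^{N/3}}$, every learning algorithm with $K+1\le N^k/10$ has $\mathbb E[R^{\rm alt}]>1/10$ on some SI population.
2. If $\epsilon\le2^{-2^{N+1}}$, a strategy that uses no data has $\mathbb E[R^{\rm alt}]\le3\delta+2^{-N}$ on every SI population.
3. For each $T$ with $N^7\le T\le2^{2^{N/3}}$, there is a partner strategy whose swap regret is $O(N^2\sqrt{T\ln T})$ with probability at least $0.99$, and against which every AI has expected average payoff at most $1/10$. This part does not use (1).

For example, fix $\delta$ and take $\epsilon=T^{-1/3}$ and $\tilde T=T$. SI populations exist once $T\ge N^{13}$. From there until $T=2^{2^{N/3}}$, an outsider needs $N^{\Omega(T^{2/3})}$ episodes. Once $T\ge2^{2^{N+3}}$, it needs none.

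## 6 Related Work

The requirements of consistency and compatibility descend from Powers and Shoham [6]. Loftin and Oliehoek [7] prove impossibility results for cooperation with adaptive partners. Loftin, Çelikok and Oliehoek [2] observe that a secret code reduces zero-shot cooperation with SI agents to cooperation with arbitrary consistent agents. The lower bounds of [1] apply this idea to learning from data, using a type space chosen to be hard. Our results identify, for each type space, when the reduced problem is hard.

Deng, Schneider and Sivan [8] study how to steer a no-regret learner with known payoffs. For unknown payoffs, the closest work is that of Brown et al. [3]. Besides the reduction behind Theorem 5.1, they give a family of games that takes exponential time against mean-based learners and polynomial time against no-swap-regret learners. Theorem 3.1 supplies a converse to their reduction for every family, with a no-swap-regret learner. Zhang, Ma and Mazumdar [9] prove an impossibility result in which the learner's regret rate is not fixed in advance. The idea of hiding a best-response region in one of exponentially many places, used in Theorem 5.3, appears in the query lower bound of Peng et al. [10].

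Several online algorithms need only best responses. The lazy perturbed leader [5] makes on the order of $\sqrt T$ calls, and response-based approachability [11] makes one per stage. Goldberg and Marmolejo-Cossío [4] learn the whole best-response partition with a number of queries polylogarithmic in the inverse accuracy, when one player has a constant number of actions. Recent trade-offs between regret and oracle calls [12, 13] concern learners that observe their losses.

Our construction also borrows several tools. Cutting planes are used in [14] to learn from an optimal action revealed at every round. The test in step 3 of our strategy resembles the width test in feature-based pricing [15]. Ending an epoch when a volume has grown is reminiscent of rarely switching bandit algorithms [16]. The ingredient we believe to be new is the reserve, which lets audited play offset mistaken play without the value of either being known.

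## 7 Conclusion

We have shown that having no regret, or even no swap regret, obliges an agent to reveal only logarithmically many best responses. A socially intelligent population can therefore cooperate quickly among its members while staying opaque to an outsider for a doubly exponential time. Efficient guarantees for joining a population will require either low elicitation complexity or assumptions beyond consistency and compatibility. Theorem 3.1 also has a constructive reading: an AI can play without swap regret on behalf of a person by asking that person $O(N^3\log(NT))$ questions.

The optimal dependence on $N$ in Theorem 3.1 remains open, as does the behaviour between the two regimes of Corollary 5.2. Our bounds concern queries, stages and episodes, and we make no claim about running time.

## A Proofs for Section 3

We use four standard facts. The first three concern a convex body $V\subset\mathbb R^D$ with centroid $H$.

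- **Grünbaum's inequality [18].** Every closed halfspace containing $H$ contains at least a $1/e$ fraction of the volume of $V$.
- **Minkowski's centroid bound [19].** If $X\in V$, then $H-(X-H)/D\in V$.
- **Cauchy's projection formula [19].** For $Z\ne0$, we have $2\|Z\|_2\operatorname{vol}_{D-1}(V|Z^\perp)=\int_{\partial V}|\langle Z,\nu\rangle|$. Here $V|Z^\perp$ is the orthogonal projection of $V$ along $Z$, and $\nu$ is the outer unit normal.
- **The maximal Azuma–Hoeffding inequality [20].** Suppose each of $n$ martingale differences lies, given the past, in an interval of length 2. Then some partial sum exceeds $\lambda>0$ with probability at most $e^{-\lambda^2/(2n)}$.

### A.1 Proof of Lemma 3.2

Let $Z$ be the current sum, let $W$ be its projection onto $\mathcal C(H)$, and put $P=Z-W$. Since $\mathcal C(H)$ is a convex cone, $\langle P,W'\rangle\le0$ for all $W'\in\mathcal C(H)$.

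For any $x\in\Delta(N)$ and any $b$ maximising $H(x,b)$, the matrix $xe_b^\top$ lies in $\mathcal C(H)$. Hence $\max_x\min_bP(x,b)\le0$. By the minimax theorem, some $p\in\Delta(N)$ has $e_a^\top Pp\le0$ for all $a$. Play this $p$. The next record $Y$ then satisfies
$$\operatorname{dist}(Z+Y,\mathcal C(H))^2\le\|P+Y\|_2^2\le\|P\|_2^2+1.$$
The lemma follows by induction from $Z=0$. ∎

### A.2 Proof of Lemma 3.3

For $Z\ne0$, consider the chords of $E$ parallel to $Z$. Adding $[-Z,Z]$ lengthens each chord by $2\|Z\|_2$. Passing to $E\ominus Z$ shortens each by at most that amount. Fubini's theorem gives
$$\kappa_E(Z)=\frac{2\|Z\|_2\operatorname{vol}_{D-1}(E|Z^\perp)}{\operatorname{vol}(E)},$$
as well as the bound on $\operatorname{vol}(E\ominus Z)$. Cauchy's formula shows that $\kappa_E$ is a norm.

If $E\supseteq rU$ and $s>0$, then $E+[-sZ,sZ]\subseteq(1+s\|Z\|_1/r)E$. Thus $1+s\kappa_E(Z)\le(1+s\|Z\|_1/r)^D$. Letting $s\to0$ gives $\kappa_E(Z)\le D\|Z\|_1/r$. ∎

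### A.3 Proof of Theorem 3.1

**Step 1: the reserve is well defined.** We show by induction that $E$ is a symmetric convex body containing $4D\,U$. If this holds at the start of an epoch, Lemma 3.3 gives $\kappa_E(Y_t)\le1/4$ at each stage. By the triangle inequality, a completed epoch has
$$1/4\le\kappa_E(Z)\le1/2.\tag{3}$$
The set $E\ominus Z$ is then symmetric and convex, and has positive volume, so it contains $0$. Both updates therefore preserve the claim.

If the game ends before an epoch is completed, that epoch has $\kappa_E(Z)<1/4$. The same argument gives $0\in E\ominus Z$, which means $Z\in E$.

**Step 2: few epochs are rejected.** For any matrix $X$,
$$\langle v_b,X\rangle=X(x_b,o_b)-X(x_b,b).$$
Since $o_b$ is a $\gamma$-best response, $\langle v_b,B\rangle\ge-\gamma$. If $\|X-B\|_\infty\le\gamma$, it follows that $\langle v_b,X\rangle\ge-3\gamma=-\xi/D^2$. No such $X\in[0,1]^D$ is ever removed from $V$. Hence $B\in V$ and $\operatorname{vol}(V)\ge\gamma^D$ throughout.

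Consider a rejection, and write $v=v_b$ for the chosen $b$. Since $W\in\mathcal C(H)$, we have $\langle v,H\rangle\le0$. Some $X\in V$ has $\langle v,X\rangle>\xi$. By Minkowski's bound, $X'=H-(X-H)/D$ lies in $V$, and it satisfies $\langle v,X'\rangle<-\xi/D$.

By Grünbaum's inequality, $V^-=V\cap\{\langle v,\cdot\rangle\le0\}$ has volume at least $\operatorname{vol}(V)/e$. The set $(1-1/D)V^-+X'/D$ lies in $V$, and $\langle v,\cdot\rangle<-\xi/D^2$ on it. This set is therefore removed, and its volume is at least
$$(1-1/D)^D\operatorname{vol}(V)/e\ \ge\ \operatorname{vol}(V)/(4e).$$
The number $M$ of rejected epochs thus satisfies $(1-\frac1{4e})^M\ge\gamma^D$. This gives
$$M\le11D\ln(1/\gamma)=O(D\ln(N/\epsilon)).$$

**Step 3: few epochs are confirmed.** Let $J$ be the number of confirmed epochs. By (3) and Lemma 3.3, a confirmation multiplies $\operatorname{vol}(E)$ by at least $5/4$, and a rejection multiplies it by at least $1/2$.

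Put $r_0=\xi T+4D$. We have $E\ominus Z\subseteq E$ by convexity, and the records of all epochs have total $\ell_1$ norm $T$. So $E\subseteq(r_0+T+4DM)U$ at all times. Comparing with the initial reserve $r_0U$ gives
$$(5/4)^J\,2^{-M}\le(1+1/\xi+M)^D.$$
Hence $J=O(D\ln(N/\epsilon))$. Each completed epoch makes at most $N$ queries, which proves the first claim of the theorem.

**Step 4: confirmed epochs have little regret.** Fix $\phi$ and let $L(a,b)=B(a,\phi(b))-B(a,b)$, so that $\|L\|_\infty\le1$. Consider a confirmed epoch of length $n$. Since $B\in V$, each queried column satisfies
$$B(x_b,\phi(b))\le B(x_b,o_b)+\gamma\le B(x_b,b)+2\xi.$$
Summing over the columns of $W$ gives $\langle L,W\rangle\le2\xi\|W\|_1$. By Lemma 3.2 and the Cauchy–Schwarz inequality, $\|Z-W\|_1\le N\sqrt n$. Since $\|Z\|_1=n$,
$$\langle L,Z\rangle\le2\xi(n+N\sqrt n)+N\sqrt n\le2\xi n+2N\sqrt n.\tag{4}$$

**Step 5: the reserve covers the other epochs.** Let $S$ be the sum of the records of all completed epochs, and define
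$$\Psi=\langle L,S\rangle+\max_{X\in E}\langle L,X\rangle.$$
Initially $\Psi\le r_0$.

A confirmed epoch increases $\Psi$ by $\langle L,Z\rangle+|\langle L,Z\rangle|$. By (4), this is at most $4\xi n+4N\sqrt n$.

For a rejected epoch, the inclusion $Z+(E\ominus Z)\subseteq E$ gives
$$\langle L,Z\rangle+\max_{X\in E\ominus Z}\langle L,X\rangle\le\max_{X\in E}\langle L,X\rangle.$$
So $\Psi$ increases by at most $4D$, which is the contribution of the added ball.

The record of an unfinished last epoch lies in $E$, by Step 1. Therefore $\sum_{t\le T}\langle L,Y_t\rangle$ is at most the final value of $\Psi$. The lengths of the confirmed epochs satisfy $\sum\sqrt n\le\sqrt{JT}$, and so
$$\sum_{t\le T}\langle L,Y_t\rangle\le5\xi T+4N\sqrt{JT}+4D(M+1).$$
The left side is also at most $T$. We may therefore replace the last term by $\min\{T,4D(M+1)\}\le\sqrt{4D(M+1)T}$. Using Steps 2 and 3, for every $\phi$ and every sequence of opponent actions,
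$$\sum_{t\le T}\langle L,Y_t\rangle\le\epsilon T/2+O\big(N^2\sqrt{T\ln(N/\epsilon)}\big).$$

**Step 6: realised actions.** Given the past and $a_t$, the action $b_t$ has distribution $p_t$. Thus the terms $L(a_t,b_t)-\langle L,Y_t\rangle$ are martingale differences. Apply Azuma–Hoeffding with a union bound over the $N^N$ maps $\phi$. With probability at least $1-\delta$, every $\phi$ satisfies
$$R_T(\phi)\le\sum_{t\le T}\langle L,Y_t\rangle+\sqrt{2TN\ln N}+\sqrt{2T\ln(1/\delta)}.$$
The middle term is absorbed into the constant $C$. ∎

### A.4 Proof of Proposition 3.4

Choose each of $p_1,\dots,p_{N-1}$ from a grid of spacing $10N\epsilon$ in $[\frac1{2N},\frac1N]$, and set $p_N=1-\sum_{i<N}p_i$. There are at least $(20N^2\epsilon)^{-(N-1)}$ such vectors $p$.

Let $A$ be the diagonal matrix with entries $1/(2Np_i)\le1$. Give agent 1 the payoff $A(a,b)$ and agent 2 the payoff $1-A(a,b)$. The strategy $p$ equalises for both agents, so the value to agent 1 is $1/(2N)$.

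Let both agents run the given strategy, with oracles that break ties by a fixed rule. With probability at least $1/2$, both have regret at most $\epsilon T$. In that case, agent 1's empirical strategy $\bar x$ satisfies $\min_bA(\bar x,b)\ge\frac1{2N}-2\epsilon$. This says that $\bar x_i\ge(1-4N\epsilon)p_i$ for all $i$. Both vectors sum to 1, so $\|\bar x-p\|_\infty\le4N\epsilon$, and the history determines $p$.

Once the agents' random bits are fixed, the history is a function of the oracle answers. It therefore takes at most $N^{2Q}$ values. Averaging over $p$ gives
$$N^{2Q}\ge\tfrac12(20N^2\epsilon)^{-(N-1)}\ge\tfrac12\,\epsilon^{-(N-1)/2},$$
and the claim follows. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

**Consistency.** External regret is subadditive over intervals of time, and the opening stages contribute at most $3k\le\epsilon T/4$.

If the agent enters step 2, Theorem 3.1 bounds its remaining regret by
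$$\epsilon T/4+CN^2\sqrt{T\ln(2N/\epsilon)}+\sqrt{2T\ln(1/\delta)}$$
with conditional probability at least $1-\delta$.

Otherwise, equilibrium play contributes at most $\epsilon T/4+1$. Multiplicative weights then contributes at most $\sqrt{(T/2)\ln N}+\sqrt{(T/2)\ln(1/\delta)}$, with conditional probability at least $1-\delta$ [20, Chapter 4].

In both cases, (1) makes the total at most $\epsilon T$.

**Compatibility.** In self-play, the reply is correct and the types are announced truthfully. Couple the remaining play with independent draws from the selected PONE.

Under these draws, the regret increments against any fixed action have nonpositive mean. By Azuma–Hoeffding, with probability at least $1-\delta/2$ neither agent's regret ever exceeds $\sqrt{2T\ln(4N/\delta)}\le\epsilon T/4$. On this event step 4 is never triggered.

Fix $t\in[\tilde T,T]$, and let $g_i$ be agent $i$'s payoff in the PONE. With probability at least $1-\delta/2$, the draws up to stage $t$ give each agent $i$ a total payoff of at least
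$$(t-3k)g_i-\sqrt{2t\ln(4/\delta)}\ \ge\ t(g_i-\epsilon).$$
The last inequality uses $3k\le\epsilon t/4$ and (1). A union bound completes the proof. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

**Regret at intermediate stages.** We first show that, against any opponent, a consistent partner satisfies
$$\Pr[\text{its external regret exceeds }2\epsilon T\text{ at some stage }t\le T]\le2\delta.\tag{5}$$

Modify the opponent as follows. At the first stage $t$ where the regret exceeds $2\epsilon T$, it switches to independent draws from its own empirical strategy $\bar x_t$. The action $b^*$ that attains the regret at stage $t$ is a best response to $\bar x_t$. All later regret increments against $b^*$ therefore have nonnegative conditional mean.

By Azuma–Hoeffding and (1), these increments sum to at least $-\epsilon T$ with conditional probability at least $1/2$. In that case the final regret exceeds $\epsilon T$. Consistency against the modified opponent now gives (5).

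**The strategy.** Let $\gamma=2^{-\Lambda}$, and take the query algorithm from Definition 2.2. We may assume $5\epsilon(3N/\gamma)^\Lambda\le1$, since otherwise the bound is trivial. In particular, $\Lambda\le1/\epsilon$.

Set $t_0=0$ and
$$n_i=\lceil N(t_{i-1}+3\epsilon T)/\gamma\rceil,\qquad t_i=t_{i-1}+n_i.$$
To answer the $i$th query $x$, the AI plays independent draws from $x$ for $n_i$ stages. It then returns the partner's most frequent action in that block. After at most $\Lambda$ queries, it plays the output action $a$ for the rest of the game. If invalid answers leave the output undefined, it plays an arbitrary action.

Each block multiplies $t_i+3\epsilon T$ by at most $3N/\gamma$. Hence $t_\Lambda\le3\epsilon T(3N/\gamma)^\Lambda<T$.

**The answers are valid.** Let $b^*$ be a best response to the $i$th query $x$. Except with probability $e^{-\epsilon^2T/2}\le\epsilon\delta$, the regret against $b^*$ within block $i$ is at least
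$$\sum_{t_{i-1}<s\le t_i}\big[B(x,b^*)-B(x,b_s)\big]-\epsilon T.$$
Let $\mathcal G$ be the event that this holds in every block and that the partner's external regret never exceeds $2\epsilon T$. By (5), $\Pr[\mathcal G]\ge1-3\delta$.

Suppose that $\mathcal G$ holds and the $i$th answer is not a $\gamma$-best response. That action was played at least $n_i/N$ times, so the displayed sum exceeds $\gamma n_i/N\ge t_{i-1}+3\epsilon T$. Earlier stages contribute at least $-t_{i-1}$ to the regret against $b^*$. The regret at stage $t_i$ therefore exceeds $2\epsilon T$, a contradiction.

**The payoff.** Define a $\gamma$-oracle that simulates these blocks against the partner, and replaces any invalid answer by an exact best response. Let $a'$ be the algorithm's output under this oracle, so that $a'$ satisfies (2). Under the natural coupling, $a=a'$ on $\mathcal G$.

On $\mathcal G$, the partner's total payoff is at least $(T-t_\Lambda)\max_bB(a,b)-2\epsilon T$. Off $\mathcal G$ it is nonnegative. Its expected average payoff is thus at least
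$$\mathbb E\big[\max_bB(a',b)\big]-3\delta-5\epsilon(3N/\gamma)^\Lambda.$$
Combining this with (2) proves the theorem. ∎

### C.2 Proof of Theorem 5.3

Assume $m\ge100$ and put $\eta=1/(16m)$. For a mixed strategy $x$ and a type $c$, let
$$w_j=x_{(j,0)}+x_{(j,1)},\qquad r=\sum_jx_{(j,c_j)}.$$
Then $B(x,j)=(r+1-w_j)/2$, and
$$2\big[B(x,\star)-B(x,j)\big]=w_j-(1-r)-\frac{3r}{4m}.\tag{6}$$

**Each $x$ makes $\star$ an $\eta$-best response for at most one type.** Suppose $\star$ is an $\eta$-best response for type $c$, and let $\sigma=\frac{3r}{4m}-\frac1{8m}$. By (6), $w_j\ge1-r+\sigma$ for all $j$. Averaging over $j$ gives
$$1-r\le\frac1m-\sigma\le\frac9{8m}.\tag{7}$$
In particular $r>5/6$, so $\sigma>\frac1{2m}$. The first inequality in (7) then gives $1-r<\frac1{2m}$. Consequently, for every $j$,
$$x_{(j,c_j)}\ge w_j-(1-r)\ge\sigma>1-r\ge x_{(j,1-c_j)}.$$
So $x$ determines $c$.

**The bound $\Lambda_0\le2^m$.** Let $x^c$ be uniform on the actions $(j,c_j)$. By (6), at $x^c$ type $c$ prefers $\star$ to every other action by at least $\frac1{8m}>\eta$. Thus an $\eta$-oracle answers $\star$ at $x^c$ exactly when the type is $c$. Querying all $2^m$ of these strategies identifies $c$, and $2^{-2^m}\le\eta$. The output $a=(1,c_1)$ has $\max_bB(a,b)=1\ge\tau$.

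**The bound $\tau\ge1-2/m$.** The profile $(x^c,\star)$ is a Nash equilibrium with payoffs $(1,1-\frac3{8m})$. A PONE must therefore give the partner at least $1-\frac3{8m}$, or give the AI 1. In the second case the partner plays $\star$ as a best response. By (7), it then earns at least $(1-\frac3{8m})(1-\frac9{8m})\ge1-2/m$.

**The bound $\Lambda_{1/5}>2^{m-5}$.** Let $\mathcal O$ answer $\star$ whenever it is a best response, and otherwise answer the first $j$ minimising $w_j$. This is an exact oracle, and the action $j$ does not depend on $c$.

Fix the random bits of an algorithm that makes at most $Q$ queries. Consider its *default run*, in which every query is answered by this $j$. Each query makes $\star$ a best response for at most one type, so all but at most $Q$ types produce the default run.

The default output $(j,s)$ has $s\ne c_j$ for half of all types, and for these types $\max_bB((j,s),b)=1/2$. The left side of (2) is therefore at least
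$$\Big(1-\frac2m\Big)-\Big(\frac34+\frac{Q}{2^{m+1}}\Big).$$
This exceeds $1/5$ whenever $Q\le2^{m-5}$.

**Parts 1 and 2.** If $\epsilon\ge2^{-2^{N/3}}$ and $N$ is large, then $q\le2^{m-5}<\Lambda_{1/5}$. Part 1 follows from Theorem 4.3.

If $\epsilon\le2^{-2^{N+1}}$, apply Theorem 5.1 with $\alpha=0$. For large $N$, its last term is at most
$$5\cdot2^{-2^N+2^{N/2}\log_2(3N)}\le2^{-N}.$$

**Part 3.** Let the partner run the strategy of Theorem 3.1 with parameter $1/T$ and oracle $\mathcal O$. It makes at most $Q=CN^3\ln(NT)$ queries. For large $N$ and $T\le2^{2^{N/3}}$, we have $(Q+1)2^{-m}\le0.01$.

With probability at least $0.99$, the partner's swap regret is $O(N^2\sqrt{T\ln T})$. Since $T\ge N^7$, this is at most $\eta T/20$ for large $N$. Suppose that this bound holds and that $\star$ is played in at least $T/20$ stages. Then $\star$ is an $\eta$-best response to the AI's empirical strategy over those stages, so the history determines $c$.

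Now fix the random bits of both agents. All but at most $Q$ types produce the same history, and that history determines at most one type. So $c$ is determined in this way with probability at most $(Q+1)2^{-m}\le0.01$.

The AI's average payoff is the frequency of $\star$. Its expectation is therefore at most $1/20+0.01+0.01<1/10$. ∎
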